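# Strategic Inventories with Two Cournot Retailers: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Jang, Hamoud and Bajgiran (2021) study a manufacturer who supplies two identical Cournot retailers for two periods, with inverse demand $a-bQ$ and holding cost $h>0$. We give a short proof of their result for the dynamic contract: the equilibrium outcome is unique, inventory is held exactly when $h<a/12$, and all parties then do better than in the no-inventory outcome. Strategies are pure, except possibly after very low prices that are never quoted, and second-period play depends only on prices and stocks. Their further claim, that price commitment produces the no-inventory outcome, needs an assumption. We prove it for every $h$ when both periods' orders are placed in advance. With observed stocks, we prove it within the cases they examine when $h\ge(3-2\sqrt2)a/12$, and this bound is sharp. With observed stocks and unrestricted pure strategies, the claim is false for every $h\le a/12$.

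**Keywords:** Strategic inventories; Cournot duopoly; Wholesale contracts; Subgame perfection

## 1. Introduction

### 1.1. Background

A retailer with goods in store needs less from her supplier, and he responds by lowering his price. She may therefore hold inventory even when demand is certain and storage is costly. Anand et al. (2008) showed that such strategic inventory can benefit both firms, and that it disappears when the supplier commits to future prices. Hu et al. (2021) extend these conclusions to two competing retailers. This paper concerns the proof of that extension.

### 1.2. Literature Review

The main result of Hu et al. (2021) consists of their Lemmas 1 and 2 and Propositions 1 and 2. It says that inventory is held exactly when the contract is dynamic and $h<a/12$, and that the dynamic contract then Pareto-dominates commitment. Their proof, the only one we know of, runs five backward inductions, ranks the resulting candidates and tabulates the payoffs. In each of the five cases, either both retailers reorder or neither does. Related models include Desai et al. (2010), on forward buying under competition, and Li et al. (2022), on competing supply chains.

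Inventory can also be aimed at a rival. Saloner (1987) and Pal (1991) show that early production can make one of two identical Cournot firms a Stackelberg leader, and Mitraille and Moreaux (2013) study leadership through storage. Leonardos and Melolidakis (2018) solve a version of our second period in which stocks are given and may be left unsold. They find that the supplier's price jumps when he stops serving the better-stocked retailer.

Like Anand et al. and Hu et al., we argue backwards. Three devices shorten the work.

1. One equation for the retail margin describes the second period under either contract.
2. Written as a function of the inventory, the manufacturer's dynamic profit gives both the threshold and the equilibrium by completing a square. Commitment needs only the one-period profit bound.
3. Every party's gain is a polynomial with positive coefficients in a single parameter, so Pareto dominance can be read off.

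Steps 1–3 of Appendix A and the short Appendix B replace the five inductions. Step 4 of Appendix A supplies checks missing from the original argument, chiefly the case where only one retailer reorders. That case leaves the dynamic result intact. Under commitment it gives a counterexample, by Pal's mechanism, so that half of the original result cannot be proved without qualification.

Section 2 states the model and its equilibria, Section 3 makes the comparisons, and Section 4 concludes.

## 2. The Model

The manufacturer produces at no cost and charges $w_i\in[0,a]$ in period $i$. In period 1, retailer $j\in\{1,2\}$ buys $q_{1j}+I_j$, sells $q_{1j}$, and stores $I_j$ at unit cost $h>0$. In period 2 she reorders $q_{2j}$ and sells all of $q_{2j}+I_j$. Quantities are nonnegative, the retailers move simultaneously, and total sales $Q$ in a period fetch the price $a-bQ$. Each firm maximises its two-period profit.

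We measure prices and $h$ in units of $a$, quantities in units of $a/b$, and profits in units of $a^2/b$. Thus $a=b=1$. Write $z_+=\max(z,0)$, and let
$$c=w_1+h,\qquad T=I_1+I_2$$
be the cost of a stored unit and the total stock.

As in the original backward induction, second-period play depends on the past only through wholesale prices and stocks. First-period sales are then an ordinary Cournot game. At a unit cost $w$, each Cournot retailer sells $(1-w)/3$, and together they pay
$$f(w)=\tfrac23w(1-w)=\tfrac16-\tfrac23\left(w-\tfrac12\right)^2. \tag{1}$$
The *just-in-time (JIT) outcome* repeats the one-period optimum: $w_1=w_2=\frac12$, all $q_{ij}=\frac16$, and $T=0$.

In period 2, let $m$ be the retail price minus $w_2$. A retailer who sells $s\ge I_j$ has marginal profit $m-s$, so in equilibrium she sells $\max(I_j,m)$. Hence the second-period equilibrium is given by the unique root of
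$$m+\max(I_1,m)+\max(I_2,m)=1-w_2. \tag{2}$$
In particular, $m\le(1-w_2)/3$.

### 2.1 Dynamic Wholesale Contract

Here stocks are observed, and $w_2$ is quoted at the start of period 2. We consider subgame-perfect Nash equilibria (SPNE) in pure strategies, except that randomisation is allowed after a first price $w_1<\frac3{14}$. Such prices turn out never to be quoted. Put
$$t=\frac{(1-12h)_+}{372}.$$

*Lemma 1*

*For every $h>0$, the dynamic contract has an SPNE of this kind, and all such SPNE have the same outcome:*
$$w_1=\tfrac12+3t,\quad w_2=\tfrac12-21t,\quad q_{1j}=\tfrac16-t,\quad q_{2j}=\tfrac16-7t,\quad I_j=14t .$$

The proof is in Appendix A. For $h\ge\frac1{12}$ this is the JIT outcome. For smaller $h$ it is the equilibrium of Hu et al., which in the original units has
$$w_1=\frac{63a-12h}{124},\qquad w_2=\frac{55a+84h}{124},\qquad I_j=\frac{7(a-12h)}{186b}.$$

### 2.2 Commitment Wholesale Contract

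Here both prices are quoted at the outset. The timing of the orders now matters.

- With *advance ordering*, each retailer chooses all her quantities on seeing the prices.
- With *observed stocks*, she chooses $q_{2j}$ after seeing her rival's stock.

Call the stocks *balanced* if both are at most $(1-w_2)/3$ or both exceed it. Equal stocks are always balanced. The backward induction of Hu et al. corresponds to observed stocks, and its two cases are the balanced ones. Put
$$h_0=\frac{3-2\sqrt2}{12}\approx0.0143.$$

*Lemma 2*

*(a) With advance ordering, JIT is the unique SPNE outcome for every $h>0$.*

*(b) With observed stocks, any prices followed by a balanced pure equilibrium give the manufacturer at most $\frac13$, with equality only at the JIT outcome. The JIT quantities are an equilibrium outcome after $w_1=w_2=\frac12$ if and only if $h\ge h_0$.*

The proof is in Appendix B. Commitment therefore yields JIT under either of the following assumptions.

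- **(C1)** Orders are placed in advance.
- **(C2)** Stocks are observed, $h\ge h_0$, and the manufacturer optimises over prices and the balanced pure equilibria that follow them.

## 3. Results and Findings

Consumer surplus in a period with sales $Q$ is $Q^2/2$. Channel profit is the sum of the three firms' profits, and social welfare is channel profit plus consumer surplus.

### 3.1 Comparison of Dynamic vs. Commitment Contracts

*Proposition 1*

*The dynamic contract leads to positive inventory exactly when $h<\frac1{12}$. Under (C1) or (C2), commitment leads to none.*

This follows directly from Lemmas 1 and 2.

*Proposition 2*

*For $0<h<\frac1{12}$, the manufacturer, each retailer, consumers, the channel and society all do strictly better under the dynamic contract than in the JIT outcome. Under (C1) or (C2), they therefore do strictly better than under commitment.*

*Proof.* By Lemma 1, each retailer sells $q=\frac16-t$ in period 1 and $s=\frac16+7t$ in period 2. Since $h=\frac1{12}-31t$, we have $w_2-c=7t-\frac1{12}$. Her profit is $q^2+s^2+(w_2-c)I_j$, consumer surplus is $2q^2+2s^2$, and the manufacturer earns $2w_1(q+I_j)+2w_2q_{2j}$. Expanding gives Table 1, in which every gain is positive because $t>0$. ∎

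*Table 1 Gains from the dynamic contract*

| | JIT | Gain |
|---|---|---|
| Manufacturer profit | $1/3$ | $372t^2$ |
| Profit of each retailer | $1/18$ | $\frac56t+148t^2$ |
| Consumer surplus | $1/9$ | $4t+100t^2$ |
| Channel profit | $4/9$ | $\frac53t+668t^2$ |
| Social welfare | $5/9$ | $\frac{17}3t+768t^2$ |

### 3.2 Comparison of Downstream Monopoly vs. Duopoly

We use the same benchmark as Hu et al., the single-retailer equilibrium of Anand et al. (2008) for $0<h<\frac14$. Under the dynamic contract, the manufacturer earns $(9-4h+8h^2)/34$, the retailer earns $(155-118h+304h^2)/1156$, and sales in the two periods are $(4+h)/17$ and $(11-10h)/34$. Under commitment these four numbers are $\frac14,\frac18,\frac14,\frac14$.

Under either contract, then, the manufacturer earns less than $0.27$ and the single retailer earns between $0.12$ and $0.14$. Sales are below $\frac13$ in each period, so consumer surplus is below $\frac19$.

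In Table 1, where $0\le t<\frac1{372}$, the two retailers together earn less than $0.12$. The manufacturer, consumers and the channel receive at least $\frac13$, $\frac19$ and $\frac49$ respectively. Hence duopoly lowers total retail profit and benefits the manufacturer, consumers, the channel and society. This holds for the dynamic contract, and for commitment under (C1) or (C2).

### 3.3 Commitment with Unbalanced Stocks

Some assumption on the commitment game is necessary.

*Proposition 3*

*Let $0<h\le\frac1{12}$, let stocks be observed, and let the manufacturer commit to*
$$w_1=\tfrac12-\tfrac38h,\qquad w_2=\tfrac12+\tfrac12h .$$
*The ensuing subgame has pure equilibria. In each of them one retailer stores $\frac14-\frac38h$, the other stores nothing, and the manufacturer earns*
$$\frac13+\frac{1-12h}{48}+\frac{h^2}{64}.$$

The proof is in Appendix C. This profit exceeds his dynamic profit $\frac13+(1-12h)^2/372$. So in this range no pure SPNE of the unrestricted commitment game has the JIT outcome, and in any pure SPNE the manufacturer strictly prefers commitment. Read as statements about that game, Lemma 2 and Proposition 2 of Hu et al. are false.

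## 4. Conclusion

The dynamic equilibrium of Hu et al., its threshold $a/12$, and its Pareto improvement over JIT follow from one margin equation and one completed square. They remain valid when unequal stocks are admitted. Commitment yields JIT under (C1) or (C2). If instead stocks are observed, $h\le a/12$, and the retailers play unrestricted pure equilibria, a committed manufacturer does better by letting one retailer become a leader.

## Appendices

### A. Proof of Lemma 1 (Dynamic Contract)

**Step 1. The second period.** Label the stocks $x\ge y$ and put
$$v=\frac{2-3x-3y}{4},\qquad r=\frac{(1-x-2y)_+}{4},\qquad g=v-\sqrt3\,r .$$
Note that $v\le2r$. The left side of (2) equals $\max(m+x+y,\ 2m+x,\ 3m)$. Hence the total reorder $1-w_2-m-x-y$ equals
$$\max\left\{0,\ \ 2r-\tfrac12w_2,\ \ \tfrac23(2v-w_2)\right\},$$
the three terms corresponding to zero, one and two buyers.

If $r=0$, nobody reorders at any price. If $r>0$, the manufacturer chooses the vertex of the higher revenue parabola: either $w_2=2r$, earning $2r^2$, or $w_2=v>0$, earning $\frac23v^2$. This leaves two regimes.

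**(I) Both retailers reorder.** Then $g\ge0$, $r>0$, $w_2=v$ and $m=(1-v)/3$. The manufacturer earns $\frac23v^2$ in period 2, and a retailer with stock $z$ earns $m^2+vz$.

**(II) The holder of $x$ does not reorder.** Then $g\le0$, her rival reorders $r$, and $x\ge y+r$. The manufacturer earns $2r^2$ in period 2, and the holders of $x$ and $y$ earn, respectively,
$$x(1-x-y-r)\qquad\text{and}\qquad y(1-x-y)+r^2. \tag{3}$$

A retailer's *payoff* from a stock $z$ is her second-period profit minus $cz$.

**Step 2. The stocks.** In regime (I), the payoff from a stock $z$ against a stock $z'$ is
$$U(z,z')=\left(\tfrac16+\tfrac14(z+z')\right)^2+\left(\tfrac12-\tfrac34(z+z')-c\right)z .$$
It is concave in $z$, with slope
$$U_1(z,z')=\tfrac7{12}-c-\tfrac18(11z+5z').$$
The only symmetric solution of the first-order conditions on $z\ge0$ is
$$I_1=I_2=I=\tfrac12\left(\tfrac7{12}-c\right)_+ . \tag{4}$$
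Step 4 shows that (4) is the unique pure equilibrium whenever $w_1\ge\frac3{14}$. It also shows that after any lower price an equilibrium exists, and that every such equilibrium gives the manufacturer less than $\frac13$.

**Step 3. The first price.** Let $u=w_1-\frac12$ and $d=\frac1{12}-h$, so that $I=\frac12(d-u)_+$. The manufacturer earns
$$f(w_1)+2w_1I+\tfrac16(1-3I)^2=\tfrac13+G,\qquad G=-\tfrac23u^2+2uI+\tfrac32I^2 .$$
If $I=0$, then $G=-\frac23u^2\le 0$. If $I>0$, then $u=d-2I$ and
$$G=-\tfrac23d^2+\tfrac{14}3dI-\tfrac{31}6I^2=\tfrac{12}{31}d^2-\tfrac{31}6\left(I-\tfrac{14}{31}d\right)^2. \tag{5}$$
For $d\le0$, the first form in (5) is negative, so the unique optimum is $u=I=0$. For $d>0$ we have $d=31t$, and the second form gives the unique optimum $I=14t$, $u=3t$. In both cases $G\ge0$, so no price below $\frac3{14}$ is optimal. The remaining values in Lemma 1 are $w_2=v$, $q_{1j}=(1-w_1)/3$ and $q_{2j}=m-I$.

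**Step 4. Verification.**

*(i) Low first prices.* A retailer with stock $z\ge\frac12$ never reorders, since $m\le\frac13$. By (3), her payoff against $z'$ is
$$\min\left\{z(1-z-z'),\ \tfrac14z(3-3z-2z')\right\}-cz,$$
which strictly decreases on $z\ge\frac12$. Stocks above $\frac12$ are thus strictly dominated at every $w_1$, and we discard them. Then $T\le1$, and the second-period revenue in Step 1 is at most $(1-T)/6$. For $w_1<\frac3{14}$ the manufacturer therefore earns at most
$$f(w_1)+w_1T+\tfrac16(1-T)\le f\left(\tfrac3{14}\right)+\tfrac3{14}=\tfrac{16}{49}<\tfrac13 .$$

To specify play after these prices, we use the theorem of Simon and Zame (1990). It concerns finitely many players with compact metric strategy sets, and a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values. It states that some measurable selection of the correspondence has a mixed equilibrium. To each pair of stocks in $[0,\frac12]^2$, assign the convex hull of the retailers' payoff pairs at the manufacturer's optimal prices $w_2$. The hypotheses hold by the continuity of the root of (2) and Berge's maximum theorem. The manufacturer implements the selection by randomising among his optimal prices.

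From now on $w_1\ge\frac3{14}$, so $c>\frac3{14}$ and $I<\frac15$.

*(ii) The stocks (4) form an equilibrium.* They have $g>0$, so they lie in regime (I) and pay
$$U(I,I)=\tfrac1{36}+\tfrac1{12}I+\tfrac34I^2 .$$
By concavity, no deviation ending in regime (I) pays more. In regime (II), $x\ge y+r\ge(1-x)/4$ gives $x\ge\frac15$, so the deviator holds the larger stock $x$. Use $r\ge(1-x-2I)/4$ and $c\ge\frac7{12}-2I$ in (3). Her payoff is at most
$$x\left(\tfrac16+\tfrac32I-\tfrac34x\right)\le\tfrac1{108}+\tfrac16I+\tfrac34I^2,$$
which is below $U(I,I)$ because $I<\frac29$.

*(iii) There is no other pure equilibrium.* Where $r>0$, the function $g$ strictly decreases in $x$ and strictly increases in $y$.

Take an equilibrium in regime (I). If $x>y$, a small move of either stock towards the other stays in regime (I), so $U_1(x,y)\ge0\ge U_1(y,x)$. This contradicts $U_1(x,y)-U_1(y,x)=-\frac34(x-y)$. Hence $x=y$. Then $g=(2-\sqrt3)r>0$, so the first-order conditions apply and give (4).

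Now suppose an equilibrium lies in regime (II). If $r=0$, then $x\ge\frac13$, so the holder of $x$ never reorders, and $y\ge\frac14$. By (3), the holder of $y$ has payoff slope $1-x-2y-c<0$ and gains by storing less.

So $r>0$ and $x>y$. By (3), the payoff slopes within regime (II) are
$$3r-c\ \ \text{for the holder of }y,\qquad (3r-c)+y-\tfrac34x\ \ \text{for the holder of }x.$$
Lowering $y$ preserves the regime, so either $y=0$ or $3r\ge c>\frac3{14}$. In the latter case $3y+5r\le x+2y+4r=1<14r$. Either way,
$$y<3r .$$

- If $g<0$, all small moves preserve the regime. Raising $y$ cannot pay, so $3r\le c$. The holder of $x$ then has slope at most $y-\frac34(y+r)<0$, and she gains by storing less.
- If $g=0$, then $v=\sqrt3\,r$ and $1=3y+(12-4\sqrt3)r$. An arbitrarily small rise in $y$ switches to regime (I), with limiting margin $m=y+(4-5/\sqrt3)r>y+1.11r$. The holder of $y$ gains, since her profit jumps by
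$$m^2+\sqrt3\,ry-(y^2+4ry+r^2)>0.23r^2-0.05ry>0 .$$

Thus regime (II) contains no equilibrium. ∎

### B. Proof of Lemma 2 (Commitment Contract)

**(a)** Each retailer obtains her second-period goods from the cheaper source, at unit cost $k=\min(c,w_2)$. Both periods are then ordinary Cournot games. Of the retailers' outlay, $hT$ goes to storage, so the manufacturer earns
$$f(w_1)+f(k)-hT\le\tfrac13 . \tag{6}$$
By (1), equality requires $w_1=k=\frac12$ and $T=0$, which is the JIT outcome. The prices $w_1=w_2=\frac12$ attain it.

**(b)** Suppose both stocks are at most $(1-w_2)/3$. By (2), each retailer sells $(1-w_2)/3$, and would still do so if she stored nothing. She therefore stores only if $c\le w_2$. So the left side of (6), with $k=w_2$, bounds the manufacturer's profit.

Suppose both stocks exceed $(1-w_2)/3$. Then nobody reorders, even after a small change of stock. The first-order conditions give $I_j=(1-c)/3$, and his profit is the left side of (6) with $k=c$ and $T>0$. In either case he earns at most $\frac13$, with equality only at JIT.

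For the last assertion, put $A=1-w_2$ and $\delta=c-w_2$, suppose $\delta>0$, and let $\ell=\frac12A-\delta$. By (2), against a rival with no stock, a stock $z\le A/3$ pays $A^2/9-\delta z$. A larger stock pays at most $z(\ell-z/2)$, with equality if $z\le A$. Consequently,
$$\begin{aligned}&0\text{ is a best reply if }\ell\le\tfrac{\sqrt2}{3}A,\\ &\ell\text{ is the unique best reply if }\ell>\tfrac{\sqrt2}{3}A.\end{aligned} \tag{7}$$
At $w_1=w_2=\frac12$, the first condition reads $\frac14-h\le\frac{\sqrt2}6$, that is, $h\ge h_0$. ∎

### C. Proof of Proposition 3 (Unbalanced Stocks)

The retailers' subgame is of the kind studied by Pal (1991), and we solve it directly. In the notation of Appendix B,
$$A=\tfrac12(1-h),\qquad \delta=\tfrac18h,\qquad \ell=\tfrac14-\tfrac38h,\qquad \frac{\ell}{A}=\frac{2-3h}{4-4h}\ge\frac{21}{44}>\frac{\sqrt2}3 .$$

A retailer with $0<I_j\le m$ gains by storing nothing, since sales are unchanged and $\delta>0$. If both stocks are positive and exceed $m$, the first-order conditions give $I_j=m-\delta<m$, a contradiction. So in a pure equilibrium one stock is zero, and by (7) the other is $\ell$.

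Conversely, a retailer who faces the stock $\ell$ and sells $s$ obtains at most $s(A-\ell-s)\le(A-\ell)^2/4$. She attains this bound by storing nothing. Hence $(\ell,0)$ and $(0,\ell)$ are equilibria. In each, the manufacturer earns
$$f(w_1)+w_1\ell+\tfrac12w_2(A-\ell)=\frac{17}{48}-\frac h4+\frac{h^2}{64},$$
which is the stated amount. ∎

## References

Anand, K., Anupindi, R. and Bassok, Y. (2008) 'Strategic inventories in vertical contracts', *Management Science*, 54(10), pp. 1792–1804.

Desai, P., Koenigsberg, O. and Purohit, D. (2010) 'Forward buying by retailers', *Journal of Marketing Research*, 47(1), pp. 90–102.

Hu, X., Jang, J., Hamoud, N. and Bajgiran, A. (2021) 'Strategic inventories in a supply chain with downstream Cournot duopoly', *International Journal of Operational Research*, 42(4), pp. 524–542. arXiv:2109.06995.

Leonardos, S. and Melolidakis, C. (2018) 'Endogenizing the cost parameter in Cournot oligopoly', arXiv:1601.07365.

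Li, X., Li, Y. and Chen, Y.-J. (2022) 'Strategic inventories under supply chain competition', *Manufacturing & Service Operations Management*, 24(1).

Mitraille, S. and Moreaux, M. (2013) 'Inventories and endogenous Stackelberg leadership in two-period Cournot oligopoly', *Journal of Economics & Management Strategy*, 22(4).

Pal, D. (1991) 'Cournot duopoly with two production periods and cost differentials', *Journal of Economic Theory*, 55(2), pp. 441–448.

Saloner, G. (1987) 'Cournot duopoly with two production periods', *Journal of Economic Theory*, 42(1), pp. 183–187.

Simon, L.K. and Zame, W.R. (1990) 'Discontinuous games and endogenous sharing rules', *Econometrica*, 58(4), pp. 861–872.
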